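# Estimating Higher-Order Distances by Inner Products: The Optimal Exponent Is $1-1/(p-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately an $l_p$ distance in $D$ dimensions can be estimated by the inner product of two $k$-dimensional sketches, for $p=4,6,8,\ldots$ In the nontrivial range of $k$, the minimax relative mean square error is $D^{1-2/p}/k+D^{p-2}/k^{p-1}$. The lower bound holds for every real $p>2$, and the sketches may be nonlinear, discontinuous, and of unlimited precision.

With an unrestricted decoder, about $D^{1-2/p}$ measurements are known to suffice. Our result shows that inner products need about $D^{1-1/(p-1)}$. For $l_4$, this is $D^{2/3}$ in place of $D^{1/2}$.

## 1 Introduction

Many learning algorithms access the data only through pairwise distances. For $x,y\in\mathbb R^D$ and a fixed $p>2$, we consider

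$$d_{(p)}(x,y)=\sum_{i=1}^D|x_i-y_i|^p .$$

Li, Mahoney, and She [11] expand $d_{(p)}$, for even $p$, into inner products of coordinatewise powers and estimate these by random projections. The result is a single inner product of two short vectors. We ask what this convenient form costs.

### 1.1 Inner-Product Estimators

An *inner-product estimator of dimension $k$* is

$$\hat d(x,y)=\Phi(x)^T\Psi(y),$$

where $\Phi,\Psi:\mathbb R^D\to\mathbb R^k$ are measurable functions of the data point and a shared random seed. With such an estimator, all pairwise distances come from one matrix product, and nearest neighbor search becomes inner product search. The minimax relative mean square error (MSE) is

$$V_p(D,k)=\inf_{\hat d}\ \sup_{x\ne y}\ \frac{\mathrm E\big(\hat d(x,y)-d_{(p)}(x,y)\big)^2}{d_{(p)}(x,y)^2}.$$

The estimator $\hat d=0$ shows that $V_p\le1$. For even $p$, the binomial expansion gives $V_p=0$ once $k\ge(p-1)D+2$.

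### 1.2 Known Bounds for $p>2$

For unrestricted decoders, the optimal exponent of $D$ is $1-2/p$ [3, 10, 17]. Linear sketches need $\Omega(D^{1-2/p}\log D)$ measurements [2], and $\Omega(D^{1-2/p}\epsilon^{-2})$ for accuracy $\epsilon$ [12]. For constant accuracy and polynomially small failure probability, $\Theta(D^{1-2/p}\log^{1+2/p}D)$ linear measurements are necessary and sufficient [7]. The optimal algorithms decode by medians, maxima, or heavy hitters. They superseded the algorithms of Coppersmith and Kumar [5] and Ganguly [6], whose exponent is $1-1/(p-1)$.

Section 5.2 of [11] argues that their estimators also attain the exponent $1-2/p$. That argument compares the error with $\sum x_i^p+\sum y_i^p$, which can be much larger than the distance. Additive error is an easier goal: inner products between the unit balls of $l_p$ and its dual have one-way protocols whose cost is only logarithmic in $D$ [1].

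### 1.3 Our Results

Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

**Theorem 1** *Let $p>2$ be real, $D\ge2$, and $1\le k\le cD/(\log D)^{p/(p-2)}$. Then*

$$V_p(D,k)\ \ge\ c\,\min\left\{1,\ \frac{D^{1-2/p}}{k\log D}+\frac{D^{p-2}}{k^{p-1}\log^pD}\right\}.\tag{1}$$

*If $p$ is even, then for all $D$ and $k$,*

$$V_p(D,k)\ \le\ C\left(\frac{D^{1-2/p}}{k}+\frac{D^{p-2}}{k^{p-1}}\right).\tag{2}$$

The first term is the rate suggested in [11]. The second dominates until $k$ reaches about $D^{1-1/p}$. The upper bound comes from Ganguly's estimator [6], and our contribution is the lower bound. It also has a version with no moment assumption.

**Theorem 2** *Let $p>2$ be real and $D\ge2$. Suppose an inner-product estimator satisfies $\frac12d_{(p)}\le\hat d\le2d_{(p)}$ with probability at least $1-D^{-p-48}$, for each pair $x\neq y$. Then*

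$$k\ \ge\ c\,D^{1-1/(p-1)}/(\log D)^{p/(p-1)}.$$

Compared with [7], inner products are therefore polynomially worse than unrestricted decoders. We know of no earlier lower bound that exceeds the exponent $1-2/p$ while allowing arbitrary sketch maps.

### 1.4 Our Approach

Hashing into $k$ buckets gives the intuition. Noise of variance $u=k/D$ per coordinate makes every bucket look as if it held a coordinate of size 1. These $k$ false signals cause an error of order $\sqrt k$, while the true distance is of order $Du^{p/2}$. The two balance at $k=D^{1-1/(p-1)}$.

A general sketch has no buckets, so we work with its second moment matrices under Gaussian noise. Our main tool, Lemma 5, bounds the response to a change in one coordinate by the nuclear norms of the estimator at all noise levels below about $k/D$.

## 2 Two Baseline Estimators

### 2.1 Normal Random Projections of Powers

Let $\mathbf R\in\mathbb R^{D\times m}$ have i.i.d. $N(0,1)$ entries, and write $\langle a,b\rangle_R=a^T\mathbf R\mathbf R^Tb/m$. With coordinatewise powers, the estimators (9) and (14) of [11] are

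$$\hat d_{(4),1p}=\sum_i x_i^4+\sum_i y_i^4+6\langle x^2,y^2\rangle_R-4\langle x^3,y\rangle_R-4\langle x,y^3\rangle_R,$$

$$\hat d_{(4),1p,I}=4\langle x-y,x^3-y^3\rangle_R-3\langle x^2-y^2,x^2-y^2\rangle_R .$$

Both have dimension $3m+2$. The second was designed for nearly identical vectors.

**Lemma 1** *For $D\ge2$ and every $m$, both estimators have unbounded relative MSE.*

*Proof:* Let $\mathbf e_i$ be the coordinate vectors. Take $x=\mathbf e_1$ and $y=x+\delta(\mathbf e_1+\mathbf e_2)$, so that $d_{(4)}^2=4\delta^8$. As $\delta\to0$, the first estimator tends to $2-2\langle\mathbf e_1,\mathbf e_1\rangle_R$, which has variance $8/m$. The second is $12\delta^2\langle\mathbf e_1,\mathbf e_2\rangle_R+O(\delta^3)$, with variance asymptotic to $144\delta^4/m$. □

### 2.2 Hashing with Roots of Unity

The next estimator is essentially that of [6]. Let $p$ be even. Choose independent uniform buckets $h(i)\in\{1,\ldots,m\}$ and independent uniform $p$th roots of unity $\xi_i$. Put

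$$\hat d_{(p),U}=\mathrm{Re}\sum_{b=1}^m\Big(\sum_{h(i)=b}\xi_ix_i-\sum_{h(i)=b}\xi_iy_i\Big)^p .$$

By the binomial expansion, this is an inner-product estimator of dimension $2(p+1)m$.

**Lemma 2**

$$\mathrm E\,\hat d_{(p),U}=d_{(p)},\qquad \mathrm{Var}\big(\hat d_{(p),U}\big)\le C\left(\frac{D^{1-2/p}}m+\frac{D^{p-2}}{m^{p-1}}\right)d_{(p)}^2 .$$

*Proof:* Let $z=x-y$, scaled so that $\sum z_i^p=1$. Before taking the real part, the estimator is

$$\sum_{|\alpha|=p}\binom p\alpha\xi^\alpha z^\alpha\,\mathbf 1\{h\text{ is constant on }\mathrm{supp}\,\alpha\}.$$

The multi-indices with one nonzero entry contribute exactly 1. For all others, the variables $\xi^\alpha$ are orthonormal with mean zero. Hence the variance is at most $C\sum z^{2\alpha}m^{1-s}$, summed over $\alpha$ with support size $s\ge2$.

By Hölder's inequality, the sum of $z^{2\alpha}$ over multi-indices with prescribed nonzero entries $n_1,\ldots,n_s$ is at most $D^{\sum_l(1-2n_l/p)_+}$. This exponent equals $s-2$ if all $n_l\le p/2$, and is at most $(s-1)(1-2/p)$ otherwise. So the variance is at most

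$$C\sum_{s=2}^p\left(\frac{D^{s-2}}{m^{s-1}}+\Big(\frac{D^{1-2/p}}m\Big)^{s-1}\right).$$

Each of these geometric sequences is largest at $s=2$ or $s=p$, and $(p-1)(1-2/p)\le p-2$. □

This proves (2) for $k\ge2(p+1)$. For smaller $k$, (2) follows from $V_p\le1$.

## 3 The Lower Bounds

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Let $g\sim N(0,I_D)$ and $\mu_p=\mathrm E|g_1|^p$. Let $\pi$ be the distribution on $\mathbb R^D$ with density $\prod_i\frac12e^{-|a_i|}$. For $a\sim\pi$ and every $f\ge0$,

$$\mathrm Ef(a+s\mathbf e_i)\le e^{|s|}\,\mathrm Ef(a).\tag{3}$$

### 3.1 Reducing to Bounded Sketches

**Lemma 3** *Let $\hat d$ have dimension $k\le D$, and suppose that $\Pr(|\hat d|>D^6d_{(p)})\le4D^{-12}$ for all $x\ne y$. Fix $0<u\le1$ and let $\nu=\frac12\pi+\frac12\pi*N(0,uI)$. There is an inner-product estimator $K$ of dimension $k$ such that:*

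- *all its sketches have norm at most $D^{12}$, and always $K(x,y)\in\{0,\hat d(x,y)\}$;*
- *$\Pr\big(K(x,y)\ne\hat d(x,y)\big)\le CD^{-3}$ for every random pair $(x,y)$ that is independent of the seed and has both marginals at most $15\nu$.*

*Proof:* Let $m=D^4$, and add to the seed i.i.d. samples $x^{(1)},\ldots,x^{(m)},y^{(1)},\ldots,y^{(m)}$ from $\nu$. Let $\mathbf K$ be the matrix with entries $\hat d(x^{(l)},y^{(l')})$. Since $\mathrm E\,d_{(p)}(x^{(l)},y^{(l')})\le CD$, each entry exceeds $D^{19}$ in absolute value with probability at most $CD^{-12}$. Thus $\|\mathbf K\|\le D^{23}$ except with probability $CD^{-4}$. In the exceptional case, put $K=0$.

Call $x$ *covered* if $\Phi(x)=\sum_lw_l\Phi(x^{(l)})$ for some $w$ with $\|w\|^2\le k$, and let $w(x)$ be the shortest such $w$. Define covered $y$ and $w'(y)$ in the same way from $\Psi$.

Among any $m+1$ vectors in $\mathbb R^k$, choose a basis of their span with maximal volume. By Cramer's rule, the remaining vectors have coefficients in $[-1,1]$ in this basis. By exchangeability, a fresh sample from $\nu$ is therefore uncovered with probability at most $k/m\le D^{-3}$.

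For covered points, $\hat d(x,y)=w(x)^T\mathbf Kw'(y)$. The singular value decomposition gives $\mathbf K=UW^T$ with $U,W\in\mathbb R^{m\times k}$ and $\|U\|=\|W\|=\|\mathbf K\|^{1/2}$. Use the sketches $U^Tw(x)$ and $W^Tw'(y)$ at covered points, and zero elsewhere. □

In particular, for such pairs and any constant $b$,

$$\mathrm E\big(K(x,y)-b\big)^2\le\mathrm E\big(\hat d(x,y)-b\big)^2+Cb^2D^{-3}.\tag{4}$$

### 3.2 Local Second Moments Change Slowly

In Sections 3.2 and 3.3, $\Phi$ and $\Psi$ are fixed measurable maps with $\|\Phi\|,\|\Psi\|\le M$, and $K(x,y)=\Phi(x)^T\Psi(y)$. Fix $0<\eta\le M^2$ and put $L=1+\log(kM^2/\eta)$. For $u>0$, define the smooth functions

$$G_u(a)=\eta I+\mathrm E\,(\Phi\Phi^T)(a+\sqrt u\,g),\qquad H_u(a)=\eta I+\mathrm E\,(\Psi\Psi^T)(a+\sqrt u\,g).$$

**Lemma 4** *Let $H=H_u(a)$ and let $Q$ be positive definite. There are matrices $Y_1,\ldots,Y_D$, continuous in $(a,Q)$, such that*

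$$\partial_iH=Y_iH+HY_i^T,\qquad\sum_{i=1}^D\mathrm{tr}\big(QY_iHY_i^T\big)\le\frac Lu\,\mathrm{tr}(QH).\tag{5}$$

*Moreover,*

$$\sum_{i=1}^D\big\|H^{-1/2}(\partial_iH)H^{-1/2}\big\|_F^2\le\frac{4Lk}u.\tag{6}$$

*The same statements hold for $G_u$.*

*Proof:* See Appendix A. □

Inequality (6) replaces a fact that underlies lower bounds for linear sketches [2, 7]: a $k\times D$ matrix with orthonormal rows has average squared column norm $k/D$. The lemma is a matrix-valued analogue of Hamilton's gradient estimate [8], and is close in spirit to Nayak's bound for quantum random access codes [14].

### 3.3 A Multiscale Inequality

Fix $u_0>0$, let $u_j=2^{-j}u_0$, and choose $J\ge0$ with $u_J\le1/D$. Using independent copies $g^{(j)}$ of $g$, draw

$$a_0\sim\pi,\qquad a_j=a_{j-1}+\sqrt{u_j}\,g^{(j)}\quad(1\le j\le J),\qquad x=a_J+\sqrt{u_J}\,g^{(J+1)}.$$

Given $a_0,\ldots,a_j$, the point $x$ has law $N(a_j,u_jI)$. Define

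$$N_j=\mathrm E\,\big\|G_{u_j}(a_j)^{1/2}H_{u_j}(a_j)^{1/2}\big\|_* .$$

**Lemma 5** *If $i$ is an independent uniform coordinate, then*

$$\Pr\Big(|K(x,x+\mathbf e_i)|\ge\tfrac12\Big)\le\frac{CL}D\left(\frac k{u_0}+\sum_{j=0}^J\frac{N_j}{u_j}\right).\tag{7}$$

*Proof:* See Appendix B. □

Bounding rank through the nuclear norm is standard in communication complexity [16]. Lemma 5 lets us use that method locally, at many scales at once.

### 3.4 The Second Term of Theorem 1

Let $\hat d$ have relative MSE at most $\epsilon^2$. We may assume that $\epsilon$ is below a small constant. By taking $c$ small in the range of $k$, we may also assume that $D$ is large. Since $\mathrm E\hat d^2\le4d_{(p)}^2$, Lemma 3 applies. Take $M=D^{12}$ and $\eta=D^{-p-26}$, so that $L=\Theta(\log D)$.

Put $u_0=C_0Lk/D$, with $C_0\ge1$ large enough that the first term on the right of (7) is at most $1/4$. Then $1/D\le u_0\le1$. Take the smallest admissible $J$, so that every $u_j\ge1/(2D)$. Let $K$ be given by Lemma 3 with $u=u_0$.

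By (3), the pair $(x,x+\mathbf e_i)$ has marginals at most $15\nu$. Its distance is 1, so $K(x,x+\mathbf e_i)\ge1/2$ with probability at least $1-4\epsilon^2-CD^{-3}\ge1/2$. Averaging (7) over the seed gives

$$1\le\frac{CL}D\sum_{j=0}^J\frac{\mathrm EN_j}{u_j}.\tag{8}$$

We next bound $\mathrm EN_j$. Removing $\eta I$ from $G$ and $H$ changes each square root by at most $\sqrt\eta$ in spectral norm. It therefore changes the nuclear norm by at most $k(2M\sqrt\eta+\eta)\le3D^{-p/2}$. After this removal, the nonzero singular values of $G^{1/2}H^{1/2}$ are those of the integral operator with kernel $K$ on $L_2(N(a_j,u_jI))$.

Given $a_j$, draw $x',y'$ independently from $N(a_j,u_jI)$. Each has the same marginal law as $x$. Their distance has mean $b=\mu_pD(2u_j)^{p/2}$ and variance at most $Cb^2/D$. By (4),

$$\mathrm E\big(K(x',y')-b\big)^2\le C(\epsilon^2+1/D)\,b^2 .$$

The constant kernel $b$ has nuclear norm $b$. The kernel $K-b$ has rank at most $k+1$, so its nuclear norm is at most $\sqrt{k+1}$ times its Hilbert–Schmidt norm. Since $k\le D$,

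$$\mathrm EN_j\le C(1+\epsilon\sqrt k)\,D\,u_j^{p/2}.\tag{9}$$

As $p>2$, substituting (9) into (8) gives a decreasing geometric series. Hence

$$1\le CL\,(1+\epsilon\sqrt k)\,(Lk/D)^{p/2-1}.\tag{10}$$

In the stated range of $k$, we have $CL(Lk/D)^{p/2-1}\le1/2$. Therefore $\epsilon^2\ge cD^{p-2}/(k^{p-1}L^p)$. □

### 3.5 The First Term of Theorem 1

We keep the assumptions on $\epsilon$ and $D$ and the value of $\eta$. The hard pairs differ by one large coordinate plus Gaussian noise, as in [12]. Let $\rho=D^{-1/p}$, and apply Lemma 3 with $u=\rho^2$. Draw $x\sim\pi$ and a uniform $i$, and put

$$y_\tau=x+\tau\mathbf e_i+\rho g,\qquad1\le\tau\le2 .$$

The distance $d_{(p)}(x,y_\tau)=|\tau+\rho g_i|^p+D^{-1}\sum_{l\ne i}|g_l|^p$ is within $C\rho$ of $\tau^p+\mu_p$ in root mean square. With $\delta=\epsilon+\rho$, inequalities (3) and (4) give

$$\mathrm E\big(K(x,y_\tau)-\tau^p-\mu_p\big)^2\le C\delta^2 .$$

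Let $\Phi,\Psi$ be the sketches of $K$. Append a constant coordinate 1 to $\Psi$, and form $H=H_u$ from the extended map. With $v=(\Phi(x),-1-\mu_p)$, put

$$q(\tau)=v^TH(x+\tau\mathbf e_i)v=\eta\|v\|^2+\mathrm E_g\big(K(x,y_\tau)-1-\mu_p\big)^2 .$$

Here $0<\eta\|v\|^2\le C\rho^2$. By Markov's inequality and the triangle inequality, there is a constant $C_1$ such that, for each fixed $\tau$,

$$\Pr\Big(\big|\sqrt{q(\tau)}-(\tau^p-1)\big|\le C_1\delta\Big)\ge\tfrac34 .$$

Let $r=3C_1\delta$, which we may assume is at most 1. With probability at least $1/2$, we have $q(1+r)\ge4q(1)$.

On the other hand, $(\log q)'(\tau)\le\|X_i(x+\tau\mathbf e_i)\|_F$, where $X_i=H^{-1/2}(\partial_iH)H^{-1/2}$. By Cauchy–Schwarz, (3), and (6),

$$\frac12\le\mathrm E\left(\int_1^{1+r}\|X_i(x+\tau\mathbf e_i)\|_F\,d\tau\right)^2\le Cr^2\,\frac{k\log D}{D\rho^2}.$$

Thus $\delta^2\ge c\rho^2D/(k\log D)$. In the stated range of $k$, this is at least $4\rho^2$, so $\epsilon\ge\delta/2$. Hence $\epsilon^2\ge cD^{1-2/p}/(k\log D)$. Together with Section 3.4, this proves (1). □

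### 3.6 Proof of Theorem 2

We may assume that $k$ lies in the range of Theorem 1, since larger $k$ already satisfies the conclusion. Lemma 3 applies, and (8) holds as before. Because $|K|\le D^{24}$,

$$\mathrm EK(x',y')^2\le4\,\mathrm E\,d_{(p)}(x',y')^2+D^{48}D^{-p-48}\le Cb^2 .$$

So (9) and (10) hold with $\epsilon=1$, which gives $k^{p-1}\ge cD^{p-2}/L^p$. □

## 4 Discussions

### 4.1 Other Decoders Covered by the Bounds

Suppose a sketch consists of $m$ symbols of $b$ bits each, and the decoder sums arbitrary functions of corresponding pairs of symbols. This is an inner-product estimator of dimension $m2^b$. The bounds therefore apply to collision counts and to averages over quantized projections.

They also apply to oblivious embeddings. For even $p$ and any random map $f:\mathbb R^D\to\mathbb R^m$, the quantity $d_{(p)}(f(x),f(y))$ is an inner-product estimator of dimension $(p-1)m+2$. Under the guarantee of Theorem 2, $m$ must be at least $D^{1-1/(p-1)}$ up to logarithmic factors, even for nonlinear $f$.

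Embeddings that may depend on a set of $n$ points are a different problem. There, dimension $O(\log n)$ is impossible at constant distortion when $p>2$ [13], while $n^{o(1)}$ suffices [15].

### 4.2 What Remains Open

The bounds (1) and (2) differ by powers of $\log D$, and we prove (2) only for even $p$. Our theorems do not cover estimators that succeed with only constant probability and have no moment bound. Nor do they cover the margin estimators of [11], which solve cubic equations after projecting.

## 5 Conclusion

Requiring an $l_p$ distance estimate to be an inner product raises the sketch size by a power of $D$, for every $p>2$. For even $p$, the optimal exponent is $1-1/(p-1)$. Up to logarithmic factors, hashing with roots of unity is optimal among all inner-product estimators, however their sketches are computed.

## A Proof of Lemma 4

Put $\bar H=Q^{1/2}HQ^{1/2}$ and $\psi=Q^{1/2}\Psi(a+\sqrt u\,g)$. Let $A_i$ be the unique symmetric solution of

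$$A_i\bar H+\bar HA_i=Q^{1/2}(\partial_iH)Q^{1/2}=u^{-1/2}\,\mathrm E\big(g_i\psi\psi^T\big).\tag{11}$$

This is the symmetric logarithmic derivative of quantum estimation theory [9]. The matrices $Y_i=Q^{-1/2}A_iQ^{1/2}$ are continuous in $(a,Q)$ and satisfy the identity in (5). The sum to be bounded is $F=\sum_i\mathrm{tr}(A_i\bar HA_i)$.

We use [18, Corollary 3.3]: for a fixed symmetric matrix $W$ and a random symmetric matrix $X$,

$$\mathrm E\,\mathrm{tr}\exp(W+X)\le\mathrm{tr}\exp\big(W+\log\mathrm Ee^X\big).$$

Let $\Lambda$ be the largest eigenvalue of $\sqrt u\sum_ig_iA_i-\frac u2\sum_iA_i^2$. Since $\log\mathrm Ee^{g_iA}=A^2/2$, applying the inequality once per coordinate gives $\mathrm Ee^\Lambda\le k$.

Multiply (11) by $uA_i$, take traces, and sum over $i$. Since $\mathrm E\psi\psi^T\preceq\bar H$,

$$2uF=\mathrm E\,\psi^T\Big(\sqrt u\sum_ig_iA_i\Big)\psi\le\frac u2F+\mathrm E\big(\Lambda\|\psi\|^2\big).$$

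Let $\ell=L-1\ge0$. We have $\Lambda\le\ell+e^{\Lambda-\ell}$, and $\|\psi\|^2\le M^2\,\mathrm{tr}\,Q\le(M^2/\eta)\,\mathrm{tr}\bar H$. Therefore

$$\mathrm E\big(\Lambda\|\psi\|^2\big)\le\ell\,\mathrm{tr}\bar H+ke^{-\ell}(M^2/\eta)\,\mathrm{tr}\bar H=L\,\mathrm{tr}\bar H .$$

This proves (5). For $Q=H^{-1}$, we have $\bar H=I$ and $2A_i=H^{-1/2}(\partial_iH)H^{-1/2}$, which gives (6). □

## B Proof of Lemma 5

We insert a matrix between $\Phi(x)$ and $\Psi(x+\mathbf e_i)$, one for each scale. The first is the identity, and the last makes the product small. We then bound the differences between consecutive scales.

**Step 1: Balancing the two sketches.** For $G=G_u(a)$ and $H=H_u(a)$, let

$$P=H^{-1/2}\big(H^{1/2}GH^{1/2}\big)^{1/2}H^{-1/2}$$

be the geometric mean of $G$ and $H^{-1}$ [4]. It is smooth in $a$ and satisfies $PHP=G$. Put

$$S=P^{1/2}HP^{1/2}=P^{-1/2}GP^{-1/2},\qquad Z^{(i)}=P^{-1/2}(\partial_iP)P^{-1/2}.$$

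Then $\mathrm{tr}\,S=\|G^{1/2}H^{1/2}\|_*$. Differentiating $PHP=G$ gives

$$Z^{(i)}S+SZ^{(i)}=P^{-1/2}(\partial_iG)P^{-1/2}-P^{1/2}(\partial_iH)P^{1/2}.$$

Hence $Z^{(i)}=A_i^G-A_i^H$, where $A_i^G$ solves (11) for $G$ with $Q=P^{-1}$, and $A_i^H$ solves it for $H$ with $Q=P$.

In an eigenbasis of $S$, with eigenvalues $\sigma_l$, the map $A\mapsto S^{-1/2}(AS+SA)S^{-1/2}$ multiplies each entry by $(\sigma_l+\sigma_{l'})/\sqrt{\sigma_l\sigma_{l'}}\ge2$. It follows that

$$4\|A_i^H\|_F^2\le\mathrm{tr}\big((H^{-1}\partial_iH)^2\big)=\|H^{-1/2}(\partial_iH)H^{-1/2}\|_F^2,$$

and likewise for $G$. Lemma 4 now yields

$$\sum_i\mathrm{tr}\big(Z^{(i)}SZ^{(i)}\big)\le\frac{4L}u\,\mathrm{tr}\,S,\qquad\sum_i\|Z^{(i)}\|_F^2\le\frac{4Lk}u.\tag{12}$$

**Step 2: The inserted matrices.** For $s\in[0,1]$, let $G_j(s),H_j(s),P_j(s),Z_j(s)$ be the values of $G,H,P,Z^{(i)}$ at $u=u_j$ and $a=a_j+s\mathbf e_i$. The function $\gamma(z)=\frac12\max(-z-1,0)$ satisfies

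$$z+2\gamma(z)\ge-1,\qquad0\le\gamma(z)\le\min(|z|,z^2).\tag{13}$$

Put $\Gamma_j=P_j^{-1/2}\gamma(Z_j)P_j^{1/2}$. For $0\le s\le t\le1$, define $B_j(s,t)$ by

$$\partial_sB_j(s,t)=\Gamma_j(s)B_j(s,t),\qquad B_j(t,t)=I .$$

Then also $\partial_tB_j(s,t)=-B_j(s,t)\Gamma_j(t)$. If $w'=\Gamma_jw$, then

$$(w^TP_jw)'=(P_j^{1/2}w)^T\big(Z_j+2\gamma(Z_j)\big)(P_j^{1/2}w)\ge-w^TP_jw .$$

Integrating gives

$$\big\|P_j(s)^{1/2}B_j(s,t)P_j(t)^{-1/2}\big\|\le\sqrt e\le2.\tag{14}$$

Introduce a level $j=-1$ with the same $a,u,G,H,P,Z,N$ as level 0, but with $\gamma$ replaced by zero. Thus $\Gamma_{-1}=0$ and $B_{-1}=I$. The same calculation proves (14) for $j=-1$ on the event

$$\mathcal A=\Big\{\int_0^1\|Z_0(s)\|\,ds\le1\Big\}.$$

By Markov's inequality, (3), and (12),

$$\Pr(\mathcal A^c)\le\int_0^1\mathrm E\|Z_0(s)\|_F^2\,ds\le\frac{4eLk}{Du_0}.\tag{15}$$

Define $T_j=\Phi(x)^TB_j(0,1)\Psi(x+\mathbf e_i)$, so that $T_{-1}=K(x,x+\mathbf e_i)$. By (14),

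$$|T_J|\le\|P_J(0)^{-1/2}\Phi(x)\|^2+\|P_J(1)^{1/2}\Psi(x+\mathbf e_i)\|^2 .$$

Condition on $a_J$ and $i$, and then apply (3). Since $Du_J\le1\le L$,

$$\mathrm E|T_J|\le(1+e)N_J\le\frac{4L}D\,\frac{N_J}{u_J}.\tag{16}$$

**Step 3: Smooth substitutes for the sketches.** Fix $0\le j\le J$, and let $\mathrm E_j$ denote expectation given $a_0,\ldots,a_j$ and $i$. The sketches need not be differentiable along the segment, so we use differentiable paths with controlled second moments.

Let $Y(s)$ be the matrix given by Lemma 4 for $G_j(s)$ in direction $i$, with $Q=P_{j-1}(s)^{-1}+P_j(s)^{-1}$. Let $\tilde Y(s)$ be the one for $H_j(s)$, with $Q=P_{j-1}(s)+P_j(s)$. Solve

$$\phi'=Y\phi,\quad\phi(0)=\Phi(x);\qquad\psi'=\tilde Y\psi,\quad\psi(1)=\Psi(x+\mathbf e_i).$$

The coefficients are determined by the conditioning variables. So $W=G_j-\mathrm E_j\phi\phi^T$ satisfies $W'=YW+WY^T$ with $W(0)=\eta I$. This flow acts by congruence, so $W$ stays positive definite. The same argument applies to $\psi$, starting from $s=1$. Thus, for all $s$,

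$$\mathrm E_j\,\phi(s)\phi(s)^T\preceq G_j(s),\qquad\mathrm E_j\,\psi(s)\psi(s)^T\preceq H_j(s).\tag{17}$$

**Step 4: Comparing consecutive levels.** For $l\in\{j-1,j\}$, put

$$\alpha_l=\phi'+\Gamma_l^T\phi,\qquad\beta_l=\psi'-\Gamma_l\psi,\qquad f(s,t)=\phi(s)^TB_l(s,t)\psi(t).$$

Then $\partial_sf=\alpha_l(s)^TB_l(s,t)\psi(t)$ and $\partial_t\partial_sf=\alpha_l(s)^TB_l(s,t)\beta_l(t)$. Since $T_l=f(0,1)$, integrating twice gives

$$T_l=\Big[\phi(1)^T\psi(1)-\int_0^1\phi'^T\psi\Big]-\int_0^1\phi^T\Gamma_l\psi-\iint_{s<t}\alpha_l(s)^TB_l(s,t)\beta_l(t)\,ds\,dt .$$

The bracket is the same for both values of $l$, so it cancels in $T_j-T_{j-1}$. To bound the other two terms, define

$$\mathcal E_l=\|P_l^{-1/2}\phi'\|^2+\|Z_lP_l^{-1/2}\phi\|^2+\|P_l^{1/2}\psi'\|^2+\|Z_lP_l^{1/2}\psi\|^2 .$$

Because $0\le\gamma(z)\le z^2$, we have $|\phi^T\Gamma_l\psi|\le\mathcal E_l$. On $\mathcal A$, by (14) and $\gamma(z)\le|z|$, the double integral has absolute value at most

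$$2\int_0^1\|P_l^{-1/2}\alpha_l\|\int_0^1\|P_l^{1/2}\beta_l\|\ \le\ \int_0^1\Big(\|P_l^{-1/2}\alpha_l\|^2+\|P_l^{1/2}\beta_l\|^2\Big)\ \le\ 2\int_0^1\mathcal E_l .$$

Therefore

$$|T_j-T_{j-1}|\,\mathbf 1_{\mathcal A}\le3\int_0^1(\mathcal E_{j-1}+\mathcal E_j)\,ds.\tag{18}$$

**Step 5: Averaging over the coordinate.** By (17), the terms of $\mathcal E_{j-1}+\mathcal E_j$ that involve $\psi$ have conditional expectation at most

$$\mathrm{tr}\big((P_{j-1}+P_j)\tilde YH_j\tilde Y^T\big)+\sum_{l=j-1}^j\mathrm{tr}\big(Z_lP_l^{1/2}H_jP_l^{1/2}Z_l\big).$$

This has the form $\omega_i(a_{j-1}+s\mathbf e_i,\,a_j+s\mathbf e_i)$, for a function $\omega_i\ge0$ that does not depend on $s$. Shifting $a_0$ shifts both arguments. So by (3), its expectation is at most

$$\frac eD\,\mathrm E\sum_{i=1}^D\omega_i(a_{j-1},a_j).$$

All $D$ directions are now evaluated at the same points. Also, $\mathrm E\big(H_{u_j}(a_j)\mid a_{j-1}\big)=H_{u_{j-1}}(a_{j-1})$. Use this identity with (5) for the first trace, and with (12) for the other two. The result is

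$$\mathrm E\sum_i\omega_i(a_{j-1},a_j)\le\frac L{u_j}(N_{j-1}+N_j)+\frac{4L}{u_{j-1}}N_{j-1}+\frac{4L}{u_j}N_j .$$

The terms involving $\phi$ obey the same bound, with $G$ and $P^{-1}$ in place of $H$ and $P$. Since $u_j\ge u_{j-1}/2$, inequality (18) gives

$$\mathrm E\,|T_j-T_{j-1}|\,\mathbf 1_{\mathcal A}\le\frac{CL}D\left(\frac{N_{j-1}}{u_{j-1}}+\frac{N_j}{u_j}\right).$$

Summing over $j$ and adding (16), we obtain

$$\mathrm E\,|K(x,x+\mathbf e_i)|\,\mathbf 1_{\mathcal A}\le\frac{CL}D\sum_{j=0}^J\frac{N_j}{u_j}.$$

Markov's inequality and (15) now give (7). □
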